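\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\SOS}{\mathrm{SOS}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\symd}{\mathbin{\triangle}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\pt}{\mathrm{pt}}
\newcommand{\odd}{\mathrm{odd}}
\newcommand{\corr}{\mathrm{corr}}

\title{Local Consistency Attains the Kikuchi Tradeoff\\ for Random Constraint Satisfaction}
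\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kikuchi's level-$L$ approximation optimizes over beliefs on sets of $L$ variables, and asks only that these beliefs agree where they overlap. At zero temperature it is a linear program, the Sherali--Adams relaxation. We prove that on random constraint satisfaction problems (CSPs), at constant accuracy, this program attains the subexponential tradeoff of Kikuchi matrices and sum-of-squares (SOS), up to an arbitrarily small loss in the exponent. For fixed $k\ge2$ and $\delta,\eps>0$, and every level $L$ between a large constant and $n$, it suffices to have $O(L(n/L)^{k/2+\delta})$ clauses for the program to certify, with high probability, that at most a $1/2+\eps$ fraction of a $k$-XOR formula can be satisfied. The hypergraph is arbitrary and only the signs are random. To our knowledge, linear programs were known to approach this tradeoff only at its polynomial-time endpoint, above $n^{k/2}$ clauses.

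On random hypergraphs of the same density, the program recovers noisy planted assignments, and every locally consistent family of beliefs agrees with a true distribution up to small average error on the clauses. Combined with known SOS lower bounds, our result shows that for every Boolean predicate, at polynomial densities and levels away from the critical exponents, the two hierarchies have the same limiting value on random instances. The level must grow polynomially in $1/\eps$, so the equivalence does not extend to dense tensor PCA.
\end{abstract}

\section{Introduction}

Statistical physics and convex optimization each offer a hierarchy of approximations to a hard problem over $\{\pm1\}^n$. Kikuchi's cluster variation method \cite{Kik51,YFW05} keeps a \emph{belief}, that is, a probability distribution, on each set of at most $L$ variables. It requires the beliefs to have consistent marginals. The sum-of-squares (SOS) hierarchy keeps the same kind of data and adds a global requirement: a moment matrix involving all $n$ variables must be positive semidefinite.

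Wein, El Alaoui and Moore \cite{WEM19} asked whether these two approaches can be unified. They conjectured that both give the optimal tradeoff between runtime and statistical power, for planted problems and for refuting random constraint satisfaction problems (CSPs). Their evidence was a family of spectral algorithms, now called Kikuchi matrices, which they extracted from the Kikuchi free energy by a heuristic expansion. For random $k$-XOR, the level-$\ell$ matrix succeeds once the number of clauses reaches about
\begin{equation}\label{eq:curve}
m=\ell\,(n/\ell)^{k/2},
\end{equation}
which is also the threshold for SOS \cite{RRS17,KMOW17}.

An eigenvalue bound, however, is a global statement about positive semidefiniteness. The success of the matrices does not tell us whether Kikuchi's approximation itself is strong, and there is reason for doubt. Consider random 3-SAT with $n^{1.4}$ clauses, which SOS strongly refutes at degree about $n^{0.2}$. A typical set of $n^{0.21}$ variables contains no clause at all. Optimizing each region separately gives a strong refutation only at level about $n^{0.8}$. Linear programs can imitate spectral certificates when there are more than $n^{k/2}$ clauses \cite{OS19,KL26}, but applying that method directly to a level-$\ell$ Kikuchi matrix calls for regions of size exponential in $\ell$.

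In this paper we show that local consistency is nevertheless enough. The zero-temperature Kikuchi approximation, which is the Sherali--Adams linear program, attains the whole curve \eqref{eq:curve} at level $L=\ell\cdot n^{o(1)}$. In the example above, level $n^{0.2+o(1)}$ certifies that at most a $7/8+o(1)$ fraction of the clauses can be satisfied. The result holds for even and odd $k$, and for every hypergraph with random signs.

Three consequences follow. First, the same linear program recovers a noisy planted assignment from a random $k$-XOR formula. Second, on a random hypergraph above the curve, all locally consistent beliefs can be rounded to true distributions. The approximation is then asymptotically exact for every choice of bounded interactions on that hypergraph, whereas below the curve it is not. So \eqref{eq:curve} is the threshold at which Kikuchi's method starts to work. Third, we determine the limiting value of the linear program on a random CSP with any Boolean predicate. Away from the critical exponents, it equals the value of SOS.

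For random CSPs, this gives the unification sought in \cite{WEM19} for the variational hierarchy itself, with no spectral step. We make no claim about optimality among all algorithms, and our programs are not faster than the spectral ones. The results also need the accuracy $\eps$ to be constant or to decay slowly. Dense tensor PCA requires accuracy $n^{-k/4}$, and there the linear program is provably weaker than SOS (Section~\ref{sec:dense}).

\section{Preliminaries and Prior Work}

\subsection{Notation}

The arity $k$ is fixed throughout, and implicit constants may depend on it. Logarithms are natural. We write $x^S=\prod_{i\in S}x_i$, use $\symd$ for symmetric difference, and set $\corr(u,v)=|\langle u,v\rangle|/(\|u\|\|v\|)$.

A \emph{hypergraph} is a sequence $U_1,\dots,U_m$ of $k$-tuples of distinct elements of $[n]$, which we often treat as sets. A \emph{clause} is an index $a\in[m]$, and different clauses may have the same tuple. In a \emph{random hypergraph} the $U_a$ are independent and uniform. The \emph{boundary} of a set $T$ of clauses is the set $\partial T$ of variables that occur in an odd number of them.

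\subsection{Beliefs and the Kikuchi Linear Program}

\begin{definition}
The polytope $\cB_L$ of \emph{level-$L$ beliefs} consists of all families $b=(b_S)_{S\subseteq[n],\,|S|\le L}$ in which $b_S$ is a probability distribution on $\{\pm1\}^S$, and $b_{S'}$ is the marginal of $b_S$ whenever $S'\subseteq S$. If $f$ depends on at most $L$ variables, $\langle f\rangle_b$ denotes its expectation under any $b_S$ that contains them.
\end{definition}

Given payoffs $f_a:\{\pm1\}^k\to\mathbb R$ and a level $L\ge k$, define
\[
\OPT(f)=\max_{x\in\{\pm1\}^n}\frac1m\sum_{a=1}^m f_a(x_{U_a}),\qquad
\LP_L(f)=\max_{b\in\cB_L}\frac1m\sum_{a=1}^m\langle f_a(x_{U_a})\rangle_b .
\]
The level-$L$ Kikuchi free energy \cite[Section 4.2]{WEM19} is a functional on $\cB_L$, equal to an energy minus $1/\beta$ times an approximate entropy. As $\beta\to\infty$ with $n$ fixed, minimizing it becomes the problem $\LP_L$. This is the Sherali--Adams relaxation \cite{SA90}, and it has size $n^{O(L)}$.

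Let $\SOS_{2L}(f)$ be the value of the degree-$2L$ SOS relaxation. The indicator of an assignment to $L$ variables has degree $L$ and equals its own square, so
\[
\OPT(f)\le\SOS_{2L}(f)\le\LP_L(f).
\]

A $k$-XOR formula is a hypergraph together with signs $y\in\{\pm1\}^m$. We take the payoffs $y_ax^{U_a}$ and write $\LP_L(y)$ for the value. No assignment satisfies more than a fraction $(1+\LP_L(y))/2$ of the equations $x^{U_a}=y_a$. Uniform beliefs show that $\LP_L(y)\ge0$.

\subsection{Spectral Methods and Sum-of-Squares}

Raghavendra, Rao and Schramm \cite{RRS17} obtained the tradeoff \eqref{eq:curve} for random formulas, up to logarithmic factors. Kikuchi matrices gave a short proof for even $k$ \cite{WEM19}, and later covered arbitrary hypergraphs and all $k$ \cite{GKM22,HKM23}. Schmidhuber and Hastings \cite{SH26} removed the logarithmic factors for random formulas. Spectral and semidefinite algorithms for the corresponding search problems appear in \cite{BHLM25,Kot26,SH26,AMX26}.

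The matching lower bounds go back to Grigoriev and Schoenebeck \cite{Gri01,Sch08}. We use the following general form. For a predicate $P:\{\pm1\}^k\to\{0,1\}$, a \emph{random instance of} $\mathrm{CSP}(P)$ has a random hypergraph and payoffs $P(c_a\circ x_{U_a})$. Here the $c_a\in\{\pm1\}^k$ are independent and uniform, and $\circ$ is the entrywise product. Let $v_t(P)$ be the largest mean of $P$ under a distribution whose marginals on any $t$ coordinates are uniform.

\begin{theorem}[{\cite[Theorem 1.1]{KMOW17}}]\label{thm:kmow}
Fix $k\ge3$, a nonconstant predicate $P$ and $2\le t\le k$. On a random instance of $\mathrm{CSP}(P)$ with $\Delta n$ clauses, SOS of degree $\widetilde\Omega(n/\Delta^{2/(t-1)})$ has value at least $v_t(P)-o(1)$ with high probability. The notation $\widetilde\Omega$ hides a factor $\log\Delta$.
\end{theorem}

\subsection{Linear Programs}

Linear programs can be far weaker than eigenvalue bounds. For Max-Cut on random graphs of constant degree, they need polynomial level \cite{CMM09}.

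The closest earlier work is by O'Donnell and Schramm \cite{OS19}. They showed that positive semidefiniteness inside small regions can be accumulated along random walks. As a result, constant level strongly refutes random CSPs with $n^{\lceil k/2\rceil+\delta}$ clauses. Kothari and Lin \cite{KL26} used an approximate Cauchy--Schwarz inequality to reach $n^{k/2+\delta}$ clauses, including odd $k$ and arbitrary hypergraphs. Hopkins, Schramm and Trevisan \cite{HST20} showed that subexponential linear programs give nontrivial approximations to Max-Cut in the worst case. We know of no earlier result that brings linear programs near \eqref{eq:curve} for strong refutation with $n^\alpha$ clauses, $1<\alpha<k/2$.

\section{Main results}\label{sec:main}

Our first three theorems assume that $k\ge2$, $\delta\in(0,1]$, $\eps\in(0,1/2]$, and
\begin{equation}\label{eq:cond}
\eps^{-C}\le L\le n,\qquad m\ge\eps^{-C}\,L\,(n/L)^{k/2+\delta}.
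\end{equation}
Here $C=C(k,\delta)$ is a sufficiently large constant, which can be taken to be $\exp(O(1/\delta))$. The parameters $L$ and $\eps$ may depend on $n$.

\begin{theorem}[Refutation]\label{thm:main}
Assume \eqref{eq:cond}. For every hypergraph, and for uniformly random signs $y$,
\[
\EE\,\LP_L(y)\le\eps\qquad\text{and}\qquad \PP\big(\LP_L(y)>2\eps\big)\le\exp(-\eps^2m/2).
\]
\end{theorem}

\begin{remark}
Fix $k\ge3$ and $\eps$, and suppose $m\ge\ell(n/\ell)^{k/2}$. Take $\delta$ to be a large multiple of $1/\log\log n$. Then \eqref{eq:cond} holds for some $L=\ell\cdot n^{O(1/\log\log n)}$, provided this is at most $n$. Condition \eqref{eq:cond} contains no logarithms, so it is also meaningful when $m$ and $L$ are linear in $n$.
\end{remark}

In the \emph{planted model with bias $\lambda$}, the hypergraph is random and $y_a=\xi_ax_*^{U_a}$. The vector $x_*\in\{\pm1\}^n$ is hidden, and the $\xi_a$ are independent signs with mean $\lambda$.

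\begin{algorithm}[Recovery]\label{alg:rec}
Find beliefs $b$ that attain $\LP_L(y)$. Output a leading eigenvector $\widehat x$ of the $n\times n$ matrix $(\langle x_ix_j\rangle_b)_{i,j}$.
\end{algorithm}

\begin{theorem}[Recovery]\label{thm:rec}
Assume \eqref{eq:cond}. In the planted model with bias $\lambda\ge\eps$, Algorithm~\ref{alg:rec} achieves $\corr(\widehat x,x_*)\ge1-\eps$ with probability at least $1-\exp(-n)$.
\end{theorem}

The eigenvector is only a convenient way to read off the answer. The proof shows that the pair beliefs are already close to $x_*x_*^\top$ in most entries.

The next theorem involves no signs. Given $b\in\cB_L$ and $J\subseteq[n]$ with $|J|<L$, let $\mu^{b,J}$ be the following distribution on $\{\pm1\}^n$. Draw $x_J$ from $b_J$, and then draw each remaining $x_i$ independently from $b_{J\cup\{i\}}$ conditioned on $x_J$.

\begin{theorem}[Rounding]\label{thm:round}
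Assume \eqref{eq:cond}. With probability at least $1-\exp(-n)$, a random hypergraph has the following property. For every $b\in\cB_L$ there is a set $J$ of size $O(\eps^{-2})$ such that
\[
\frac1m\sum_{a=1}^m d_{\mathrm{TV}}\big(b_{U_a},\,\mu^{b,J}_{U_a}\big)\le\eps .
\]
In particular, $\LP_L(f)\le\OPT(f)+\eps$ simultaneously for all payoffs $f_a:\{\pm1\}^k\to[0,1]$.
\end{theorem}

Finally we compare the two hierarchies on an arbitrary predicate.

\begin{theorem}[The two hierarchies agree]\label{thm:csp}
Fix $k\ge3$, a predicate $P:\{\pm1\}^k\to\{0,1\}$, and exponents $\alpha>1$ and $\gamma\in(0,1)$. Suppose that $t_*=2(\alpha-\gamma)/(1-\gamma)$ is not an integer, and put $t=\min\{k,\lfloor t_*\rfloor\}$. On a random instance of $\mathrm{CSP}(P)$ with $m=\lceil n^\alpha\rceil$ clauses, and with $L=\lceil n^\gamma\rceil$, both $\LP_L$ and $\SOS_{2L}$ converge in probability to $v_t(P)$.
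\end{theorem}

\begin{remark}
Let $1<\alpha<k/2$ and $\gamma_*=(k-2\alpha)/(k-2)$. If $\gamma>\gamma_*$, Theorem~\ref{thm:round} shows that with high probability the level-$n^\gamma$ approximation has error $o(1)$ for all payoffs in $[0,1]$. If $\gamma<\gamma_*$, Theorem~\ref{thm:kmow} with $t=k-1$ shows that it has value $1-o(1)$ for the parity predicate, whose optimum is $1/2+o(1)$. So for $k\ge3$ the exponent $k/2$ in \eqref{eq:cond} is optimal.
\end{remark}

\section{Motivating the Local Walks}\label{sec:motivation}

Suppose the linear program has value $\eps$ on random signs. Its optimal beliefs assign a correlation $\phi(T)$ to every small set $T$ of clauses, and single clauses have correlation about $\eps$. By Parseval's identity, few sets with a given boundary can have large correlation. We will reach a contradiction by constructing many such sets.

The tool is the Cauchy--Schwarz inequality. If sets $T_1,T_2,\dots$ all have correlation $\kappa$, then many of the sets $T_i\symd T_j$ have correlation about $\kappa^2$. Suppose the $T_i$ are walks in a Kikuchi graph that leave a common state. Then $T_i\symd T_j$ is a walk of twice the length, and its boundary is still confined to two states. Accumulating local inequalities along walks is the idea of \cite{OS19}, and the doubling resembles the algorithm of Blum, Kalai and Wasserman \cite{BKW03}.

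The difficulty is that beliefs obey Cauchy--Schwarz only inside one region. At Kikuchi level $q$, the relevant walks use $\Omega(q)$ clauses, so $\kappa$ is exponentially small in $q$. The inequality then says nothing unless it is applied to exponentially many walks. They must all fit in a region of size $O(q)$, although most pairs of them must be largely disjoint.

We resolve this by making $q$ moves in parallel at each step, so that a constant number of steps suffices. We also arrange that only $O(q)$ moves are available at each state. The key fact, Lemma~\ref{lem:confine}, is that \emph{any} family of such walks from a common state has a large subfamily that uses only $O(q)$ clauses in total. The proportion kept is $\exp(-6q)$ per step. This does not depend on the number of available moves, so a large enough density outweighs it.

\section{Analysis of Local Walks}\label{sec:analysis}

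\subsection{Local Correlation Functions}

\begin{definition}
A function $\phi$ on sets of at most $\Lambda$ clauses is \emph{$\Lambda$-local} if, for every set $I$ of at most $\Lambda$ clauses, there is a random vector $z\in\{\pm1\}^I$ with $\EE z^T=\phi(T)$ for all $T\subseteq I$.
\end{definition}

For each $y$, fix beliefs $b(y)$ that attain $\LP_L(y)$. For $|T|\le L/k$ define
\begin{equation}\label{eq:phi}
\phi(T)=\EE_y\big[\,y^T\langle x^{\partial T}\rangle_{b(y)}\big].
\end{equation}

\begin{lemma}\label{lem:phi}
The function \eqref{eq:phi} is $(L/k)$-local, and the average of $\phi(\{a\})$ over $a$ is $\EE\,\LP_L(y)$. For every $S\subseteq[n]$ we have $\sum_{T:\,\partial T=S}\phi(T)^2\le1$. Also $\phi(T)=0$ whenever $T\neq\varnothing$ and $\partial T=\varnothing$.
\end{lemma}

\begin{proof}
Given $I$, draw $y$, draw $x$ from the belief of $b(y)$ on $\bigcup_{a\in I}U_a$, and set $z_a=y_ax^{U_a}$. This proves locality. The formula for the average follows from the definition. The numbers $\phi(T)$ with $\partial T=S$ are distinct Fourier coefficients of the function $y\mapsto\langle x^S\rangle_{b(y)}$, which takes values in $[-1,1]$. Parseval's identity bounds the sum of their squares. For $S=\varnothing$ the function is constant.
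\end{proof}

The core of the proof is the following deterministic statement.

\begin{proposition}\label{prop:heavy}
For each $k\ge2$, the following holds for every sufficiently large constant $c=c(k)$. Let $r$ be a power of two, let $\eta\in(0,1/2]$, and put $\Gamma=\eta^{-c^r}$. Let $q\ge2$ be even, and suppose that
\[
\sigma:=n/q\ge\Gamma,\qquad m\ge\Gamma q\sigma^{k/2}.
\]
Let $\phi$ be $\Gamma q$-local. Suppose that $\phi(\{a\})\ge\eta$ for all $a$, and that $\phi$ vanishes on nonempty sets with empty boundary. Then some set $T$ of clauses satisfies
\begin{equation}\label{eq:heavy}
rq\le|T|\le2rq,\qquad|\partial T|\le2kq,\qquad\phi(T)\ge\Gamma^{-q}.
\end{equation}
\end{proposition}

\subsection{Proof of Strong Refutation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r$ be the least power of two with $r\delta\ge2k+3$. Put $\eta=\eps/2$, $\Gamma=\eta^{-c^r}$ and $q=2\lfloor L/(2k\Gamma)\rfloor$. We may assume $\Gamma\ge\max\{2k,2r\}$. For a suitable $C=\exp(O(1/\delta))$, condition \eqref{eq:cond} gives $L\ge2k\Gamma$. Hence $q\ge2$, $\Gamma q\le L/k$ and $\Gamma\le\sigma\le2k\Gamma n/L$. It also gives
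\begin{equation}\label{eq:mlarge}
m\ge4\eps^{-1}\Gamma q\sigma^{k/2+\delta}.
\end{equation}

Suppose that $\EE\,\LP_L(y)>\eps$, and take $\phi$ from \eqref{eq:phi}. At least $\eps m/2$ clauses have $\phi(\{a\})\ge\eta$. Keep each of these independently with probability $\sigma^{-\delta}$. By \eqref{eq:mlarge} and Chebyshev's inequality, we keep at least $\Gamma q\sigma^{k/2}$ clauses with probability at least $1/2$. In that case, Proposition~\ref{prop:heavy} finds a set satisfying \eqref{eq:heavy} among the kept clauses.

On the other hand, there are at most $(3n/(2kq))^{2kq}\le\sigma^{2kq}$ sets of at most $2kq$ variables. By Lemma~\ref{lem:phi}, at most $\sigma^{2kq}\Gamma^{2q}\le\sigma^{(2k+2)q}$ sets $T\subseteq[m]$ satisfy \eqref{eq:heavy}. Each is kept with probability at most $\sigma^{-\delta rq}$. So the probability that any of them is kept is at most $\sigma^{-q}<1/2$, a contradiction.

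Changing one sign changes $\LP_L(y)$ by at most $2/m$. The tail bound now follows from McDiarmid's inequality.
\end{proof}

The rest of this section proves Proposition~\ref{prop:heavy}. We use the parameters
\[
\eta_1=\frac{\eta^2}4,\qquad \nu=\frac{\eta_1^2}{32},\qquad g=2\lceil2^{14}\eta_1^{-4}\rceil,\qquad G=(2gk)^k,\qquad K=\lceil\eta^{-c_1r}\rceil .
\]
The first four are between $\eta^{O(1)}$ and $\eta^{-O(1)}$. The large constant $c_1=c_1(k)$ is chosen in Section~\ref{sec:finish}, and in particular $K\ge g$. We then take $c$ large enough that
\begin{equation}\label{eq:Gamma}
\Gamma\ge\max\Big\{(k+2)K,\ \ 100(2k+8)g,\ \ \nu^{-r},\ \ 2r\,(40kGK^2)^{(3k^2)^r}\Big\}.
\end{equation}

\subsection{Moves}

We first combine the clauses in pairs. Pairing goes back to \cite{CGL07}. The decomposition into buckets and the splitting of each pair follow \cite{GKM22,HKM23}.

Put $\theta_j=\lceil K\max\{1,\sigma^{k/2-j}\}\rceil$. For $j=k,k-1,\dots,1$ in turn, do the following. While some $j$-set $Q$ lies in at least $\theta_j$ remaining clauses, remove exactly $\theta_j$ of them, and call them a \emph{bucket} with \emph{core} $Q$. At the end at most $n\theta_1\le2Kq\sigma^{k/2}$ clauses remain. So for some $j$, the buckets with cores of size $j$ contain at least $Kq\sigma^{k/2}$ clauses in total. Fix this $j$ and keep only these buckets. Since larger cores were exhausted first, any $i\ge0$ variables outside the core of a bucket lie together in at most $\theta_{j+i}$ of its clauses.

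Any $s=\lceil2/\eta^2\rceil$ clauses satisfy, by locality,
\[
\eta^2s^2\le\EE\Big(\sum_az_a\Big)^2=s+\sum_{a\ne a'}\phi(\{a,a'\}).
\]
Average this over the $s$-subsets of a bucket. The mean of $\phi(\{a,a'\})$ over distinct pairs in the bucket is then at least $\eta^2/2=2\eta_1$. So at least an $\eta_1$ fraction of these pairs have $\phi(\{a,a'\})\ge\eta_1$. Such a pair has nonempty boundary, and therefore
\[
h:=k-j\ge1 .
\]
Over all buckets, the number of such ordered pairs is at least $\eta_1(\theta_j-1)Kq\sigma^{k/2}\ge\frac12\eta_1K^2q\sigma^h$. Choose a set $\cM$ of them, closed under reversal, with
\[
|\cM|=Rq\sigma^h,\qquad \tfrac12\eta_1K^2\le R\le\eta_1K^2 .
\]
Note that $R\ge K$. We call the elements of $\cM$ \emph{moves}. The reversal of $e=(a,a')$ is $\bar e=(a',a)$.

For each clause $a$ with core $Q$, split $U_a\setminus Q$ into tuples $U_a^+$ and $U_a^-$ of lengths $\lceil h/2\rceil$ and $\lfloor h/2\rfloor$. The \emph{source} of $e=(a,a')$ is
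\[
\src(e)=(U_a^+,U_{a'}^-)\in[n]^h .
\]
Thus $\partial\{a,a'\}$ is the set of variables that occur an odd number of times in $\src(e)$ and $\src(\bar e)$ together. Let $d(e,e')$ be the Hamming distance between the sources of $e$ and $e'$. Write $e'\sim e$ if the two moves share a clause; this includes $e'=e$.

\begin{lemma}\label{lem:share}
For every move $e$ we have $\sum_{e'\sim e}\sigma^{-d(e,e')}\le2^{k+3}K$, and the sum has at most $8R\sigma^{h-1}$ terms.
\end{lemma}

\begin{proof}
There are four ways to choose the shared clause and its place in $e'$. The other clause $a''$ of $e'$ lies in the same bucket. This gives at most $4\theta_j\le8K\sigma^{h-1}$ terms.

The clause $a''$ supplies $h'\ge\lfloor h/2\rfloor$ coordinates of $\src(e')$. Fix the subset of these on which $\src(e')$ agrees with $\src(e)$, in one of at most $2^k$ ways, and let $i$ be its size. There are at most $\theta_{j+i}$ choices for $a''$, and $d(e,e')\ge h'-i$. Since $j\ge1$, we have $h'\ge(k-j-1)/2\ge k/2-j$. Hence
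\[
\theta_{j+i}\,\sigma^{i-h'}\le2K\max\{\sigma^{i-h'},\sigma^{k/2-j-h'}\}\le2K.\qedhere
\]
\end{proof}

\subsection{Particles and States}

In an arbitrary hypergraph, a few variables or tuples may occur in most of the sources. We remove this irregularity by treating a popular tuple as a single particle, and by making many copies of it.

A \emph{slot} is a pair $(e,i)\in\cM\times[h]$. Put $\Delta_u=\lceil R\sigma^{h-u}\rceil$. For $u=h,h-1,\dots,1$ in turn, repeat the following as long as possible. Find a set $I\subseteq[h]$ of size $u$, a tuple $w\in[n]^I$, and $\Delta_u$ moves $e$ such that $\src(e)_I=w$ and the slots $(e,i)$, $i\in I$, are all unassigned. Create a new \emph{particle} with \emph{rank} $u$ and \emph{pattern} $w$, and assign these slots to it.

At the end, for each $i\in[h]$ and $v\in[n]$, fewer than $\Delta_1$ slots $(e,i)$ with $\src(e)_i=v$ are unassigned. Assign them to one more particle of rank $1$ and pattern $v$.

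Let $\pt(e)$ be the set of particles that hold the slots of $e$. Their patterns partition $\src(e)$. The rank of a set of particles is the sum of their ranks. A \emph{state} is a set of particles of rank $hq$.

\begin{lemma}\label{lem:particles}
\begin{enumerate}
\item[(a)] A nonempty set $F$ of particles of rank $u$ is contained in $\pt(e)$ for at most $2R\sigma^{h-u}$ moves $e$.
\item[(b)] The rank of $\pt(e')\setminus\pt(e)$ is at least $d(e,e')$.
\item[(c)] There are at most $N:=\sigma^{hq}\exp(2h^2q)$ states.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A single particle of rank $u$ belongs to at most $\Delta_u$ moves. If $|F|\ge2$, every particle of $F$ has rank less than $u$ and was created after stage $u$. So the moves that contain $F$ agree on a fixed set of $u$ coordinates whose slots were unassigned when stage $u$ ended. There are fewer than $\Delta_u$ such moves.

(b) The two sources agree on every coordinate covered by a common particle.

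(c) Stage $u$ creates at most $h|\cM|/\Delta_u\le hq\sigma^u$ particles, and at most $hn=hq\sigma$ are added at the end. So there are at most $2hq\sigma^u$ particles of rank $u$. Summing over all sets $F$ of particles,
\[
\sum_F\sigma^{-\mathrm{rank}(F)}\le\prod_{u=1}^h(1+\sigma^{-u})^{2hq\sigma^u}\le\exp(2h^2q).
\]
Each state contributes $\sigma^{-hq}$ to the left side.
\end{proof}

\subsection{Steps and Walks}

For a set $V$ of particles, let $\cM(V)=\{e\in\cM:\pt(e)\subseteq V\}$ be the set of moves available in $V$. For a set $X$ of moves, let $S(X)=\bigcup_{e\in X}\pt(e)$ and $\bar X=\{\bar e:e\in X\}$. Put
\[
A=10GR,\qquad B=100\cdot2^{k+3}GK .
\]

\begin{definition}\label{def:step}
A \emph{step} is a set $X$ of $q$ moves such that the following hold for $X$ and also for $\bar X$:
\begin{enumerate}
\item[(i)] no two moves of $X$ share a particle or a clause;
\item[(ii)] $|\cM(S(X))|\le Aq$;
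\item[(iii)] each move of $X$ shares a clause with at most $B$ moves of $\cM(S(X))$.
\end{enumerate}
The step leads from the state $S(X)$ to the state $S(\bar X)$. A \emph{walk} of length $s$ is a sequence of steps $W=(X_1,\dots,X_s)$ with $S(X_{i+1})=S(\bar X_i)$. Its \emph{label} $T(W)$ is the set of clauses that it uses an odd number of times. For $s\le r$, the walk is \emph{heavy} if $\phi(T(W))\ge2\nu^{sq}$.
\end{definition}

The reversal $\bar W=(\bar X_s,\dots,\bar X_1)$ is a walk with the same label. For a state $S$, let $\odd(S)$ be the set of variables that occur an odd number of times in the patterns of its particles. The label of a step $X$ has boundary $\odd(S(X))\symd\odd(S(\bar X))$. These boundaries telescope along a walk, so
\begin{equation}\label{eq:boundary}
|T(W)|\le2sq,\qquad|\partial T(W)|\le2hq .
\end{equation}

Let $H_s$ be the number of heavy walks of length $s$.

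\begin{lemma}\label{lem:base}
$H_1\ge\frac12(R\sigma^h/g)^q$.
\end{lemma}

\begin{proof}
Let $Y$ contain each move independently with probability $\pi=g/(R\sigma^h)$, so that $\EE|Y|=gq$. A given step lies in $Y$ with probability $\pi^q$. It therefore suffices to show that $Y$ contains a heavy step with probability at least $1/2$.

\emph{Finding steps.} Let $F$ be a set of particles of rank $u\le h$. If $F\subseteq S(Y)$, then $F$ can be partitioned into blocks that are covered by distinct moves of $Y$. There are at most $h^h$ partitions. By Lemma~\ref{lem:particles}(a), a block of rank $u'$ contributes a factor of at most $2R\sigma^{h-u'}\pi=2g\sigma^{-u'}$ to the union bound. Hence
\begin{equation}\label{eq:cover}
\PP\big(F\subseteq S(Y)\big)\le G\sigma^{-u}.
\end{equation}
In particular, $\EE|\cM(S(Y))|\le GRq=Aq/10$.

Call $e\in Y$ \emph{bad for $Y$} if it shares a particle or a clause with another move of $Y$, or if it shares a clause with more than $B$ moves of $\cM(S(Y))$. Condition on $e\in Y$. By Lemmas~\ref{lem:share} and~\ref{lem:particles}(a), the first event has probability at most $(2h+8)g/\sigma\le1/100$. For the second, a move $e'$ lies in $\cM(S(Y))$ only if $Y\setminus\{e\}$ covers $\pt(e')\setminus\pt(e)$. By \eqref{eq:cover} and Lemma~\ref{lem:particles}(b), this has probability at most $G\sigma^{-d(e,e')}$. Lemma~\ref{lem:share} and Markov's inequality then bound the probability of the second event by $1/100$.

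The set $\bar Y$ has the same law as $Y$. Discard each $e\in Y$ such that $e$ is bad for $Y$ or $\bar e$ is bad for $\bar Y$. The expected number of discarded moves is at most $gq/25$. By the inequalities of Markov and Chebyshev, the following hold together with probability at least $1-\frac4{25}-\frac2{10}-\frac1{10}>\frac12$: at most $gq/4$ moves are discarded; both $\cM(S(Y))$ and $\cM(S(\bar Y))$ have size at most $Aq$; and $|Y|\ge3gq/4$. In that case there is a set $Y'\subseteq Y$ of size $w=gq/2$ whose $q$-subsets are all steps.

\emph{Finding a heavy step.} The moves of $Y'$ use $gq$ distinct clauses. Let $z$ be the random vector that locality provides on these clauses, and put $\zeta_e=z_az_{a'}$ for $e=(a,a')$. The average $\bar\zeta$ of the $\zeta_e$ has mean at least $\eta_1$, so $\PP(\bar\zeta\ge\eta_1/2)\ge\eta_1/2$.

Let $p_i$ be the average of $\zeta^X$ over the $i$-subsets $X$ of $Y'$. These averages satisfy the Krawtchouk recurrence
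\[
\bar\zeta\,p_i=\frac{w-i}{w}\,p_{i+1}+\frac iw\,p_{i-1}.
\]
Hence $p_q=\kappa\prod_{i=1}^q(\bar\zeta-t_i)$ for a constant $\kappa\ge1$. The $t_i$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{i(w-i+1)}/w$, $1\le i<q$. So $|t_i|\le2\sqrt{q/w}\le\nu/2$.

Since $q$ is even, the product is nonnegative when $|\bar\zeta|\ge\nu/2$, and it is at least $-\nu^q$ otherwise. It is at least $(\eta_1/4)^q$ when $\bar\zeta\ge\eta_1/2$. Its expectation is therefore at least
\[
\frac{\eta_1}{2}\Big(\frac{\eta_1}4\Big)^q-\nu^q\ge(4\nu)^q-\nu^q\ge2\nu^q .
\]
Thus $\EE p_q\ge2\nu^q$, and some $q$-subset of $Y'$ is a heavy step.
\end{proof}

\subsection{Confining Walks to One Region}

A set of $O(q)$ particles can contain far more than $O(q)$ moves, even though each state we use inside it contains only $Aq$. The next lemma shows that a small amount of information about a step confines it to a short list of moves. It is in the spirit of the hypergraph container theorems \cite{BMS15,ST15}, but has a direct proof.

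\begin{lemma}\label{lem:container}
Let $D\ge4hA$, and let $V$ be a set of at most $Dq$ particles. Let $X$ be a random step, with any distribution such that $S(X)\subseteq V$. Then there is a set $\cA$ of at most $D^{2k^2}q$ moves with $\PP(X\subseteq\cA)\ge\exp(-6q)$.
\end{lemma}

\begin{proof}
Write $S=S(X)$, and put $\rho=1/(4hAD)$ and $\tau=\rho^{h+1}/D$. For fixed sets $J$ and $F$ of particles, let
\[
p_J(F)=\PP(F\subseteq S\mid S\cap J).
\]
This is a function of $S\cap J$. Call a move $e$ \emph{likely} if $p_J(\pt(e))\ge\tau^h$. By Definition~\ref{def:step}(ii) we have $\sum_ep_J(\pt(e))\le Aq$. So at most $A\tau^{-h}q$ moves are likely.

Call a particle $v\in S$ \emph{surprising for $J$} if $p_J(\{v\})<\tau$. For fixed $J$ and $v$, the probability that $v$ lies in $S$ and is surprising equals $\EE[p_J(\{v\})\mathbf 1\{p_J(\{v\})<\tau\}]\le\tau$. So the expected number of surprising particles is at most $\tau Dq$.

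Suppose $e\in X$ and $\pt(e)=\{v_1,\dots,v_l\}$, where $l\le h$. Put $J_i=J\cup\{v_1,\dots,v_{i-1}\}$. All the $v_i$ lie in $S$, so the chain rule gives
\[
p_J(\pt(e))=\prod_{i=1}^l p_{J_i}(\{v_i\}).
\]
If $e$ is not likely, then some $v_i$ is surprising for $J_i$.

Now let $J$ contain each particle of $V$ with probability $\rho$, independently of the others and of $X$. Given $X$, the law of $J_i$ is the law of $J$ conditioned on an event of probability at least $\rho^h$. Hence, for $e\in X$,
\[
\PP(e\text{ is not likely}\mid X)\le\rho^{-h}\sum_{v\in\pt(e)}\PP(v\text{ is surprising for }J\mid X).
\]
Let $X_0$ be the set of moves of $X$ that are not likely. The sets $\pt(e)$, $e\in X$, are disjoint, so $\EE|X_0|\le\rho^{-h}\tau Dq=\rho q$. Also $\EE|J|\le q/4$. By Markov's inequality, we can fix a set $J$ with $|J|\le q$ for which $\PP(|X_0|\le4\rho q)\ge1/2$.

We count the values of the pair $(S\cap J,X_0)$ on this event. For $M\ge1$, a set of size at most $Mq$ has at most $(1+1/M)^{Mq}M^t\le\exp(q+tM)$ subsets of size at most $t$. There are at most $2^q$ values of $S\cap J$. The set $S(X_0)\subseteq V$ has size at most $4h\rho q\le q/D$, so it takes at most $\exp(2q)$ values. Given $S(X_0)$, the set $X_0$ has size at most $4\rho q\le q/A$ and lies in $\cM(S(X_0))$. The latter has size at most $Aq$, because $S(X_0)\subseteq S(X)$. This leaves at most $\exp(2q)$ values for $X_0$.

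Some value of the pair therefore has probability at least $2^{-q-1}\exp(-4q)\ge\exp(-6q)$. For this value, let $\cA$ consist of $X_0$ and the likely moves. Then $X\subseteq\cA$ whenever this value occurs, and
\[
|\cA|\le(A\tau^{-h}+1)q\le(4hAD)^{(h+1)^2}q\le D^{2k^2}q.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:confine}
Let $\mathcal F$ be a family of walks of length $s\le r$ that start at the same state. Then some subfamily of size at least $\exp(-6sq)|\mathcal F|$ uses at most $\Gamma q$ clauses in total.
\end{lemma}

\begin{proof}
Put $D_i=(4hA)^{(3k^2)^i}$, and let $V_0$ be the starting state, so that $|V_0|\le D_0q$. Suppose we have a subfamily whose walks all satisfy $S(X_{i+1})\subseteq V_i$, where $|V_i|\le D_iq$. Apply Lemma~\ref{lem:container} to step $i+1$ of a uniformly random walk from this subfamily. Call the resulting set $\cA_{i+1}$, and keep the walks with $X_{i+1}\subseteq\cA_{i+1}$. Their next state lies in $V_{i+1}=S(\bar\cA_{i+1})$, which has size at most $hD_i^{2k^2}q\le D_{i+1}q$.

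After $s$ rounds, at least a proportion $\exp(-6sq)$ of the walks remains. They use at most $2\sum_i|\cA_i|\le2rD_rq$ clauses. This is at most $\Gamma q$ by \eqref{eq:Gamma}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:heavy}}\label{sec:finish}

\paragraph{Many walks are heavy.}
Let $2s\le r$, and group the heavy walks of length $s$ by their starting state. From each group take the subfamily $\mathcal G$ given by Lemma~\ref{lem:confine}. Locality provides a single random vector $z$ on all the clauses that $\mathcal G$ uses. Hence
\[
\sum_{W,W'\in\mathcal G}\phi\big(T(W)\symd T(W')\big)=\EE\Big(\sum_{W\in\mathcal G}z^{T(W)}\Big)^2\ge4\nu^{2sq}|\mathcal G|^2 .
\]
Since $\phi\le1$, at least $2\nu^{2sq}|\mathcal G|^2$ of the terms are at least $2\nu^{2sq}$. For each such pair, $\bar W$ followed by $W'$ is a heavy walk of length $2s$, and distinct pairs give distinct walks. There are at most $N$ groups, so Cauchy--Schwarz gives
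\[
H_{2s}\ge\nu^{2sq}\exp(-12sq)\,H_s^2/N .
\]
Thus each doubling multiplies $(H_s/N)^{1/(sq)}$ by at least $\nu\exp(-6)$. By Lemma~\ref{lem:base}, this quantity is at least $R/(2g\exp(2h^2))$ when $s=1$. We conclude that
\begin{equation}\label{eq:many}
H_r\ge N\,(\eta^{c_2r}R)^{rq},
\end{equation}
where $c_2=c_2(k)$ does not depend on the choice of $c_1$.

\paragraph{Few walks have a small label.}
Call a move in a walk \emph{stale} if it shares a clause with a move of an earlier step. The moves that are not stale use pairwise disjoint pairs of clauses, and each stale move cancels at most two clauses. So if a walk $W$ of length $r$ has at most $rq/4$ stale moves, then
\[
|T(W)|\ge\tfrac32rq-\tfrac12rq=rq .
\]

Fix a starting state and the first few steps of a walk, and let $S$ be the current state. Consider the moves that belong to at least one step out of $S$. By Definition~\ref{def:step}(ii) there are at most $Aq$ of them. By (iii), each clause lies in at most $B$ of them. At most $2rq$ clauses have been used so far, so at most $2rBq$ of these moves would be stale. Put
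\[
\omega=\frac A{2rB}\ge\frac{\eta_1K}{320\cdot2^kr},
\]
which exceeds $1$ when $c_1$ is large. Give weight $\omega$ to the stale moves and weight $1$ to the others, and give each step the product of the weights of its moves. The steps out of $S$ have total weight at most $(2Aq)^q/q!\le(6A)^q$. So the walks of length $r$ have total weight at most $N(6A)^{rq}$. The number of them with more than $rq/4$ stale moves is therefore at most
\begin{equation}\label{eq:few}
N\,(6A\,\omega^{-1/4})^{rq}=N\,(60G\,\omega^{-1/4}R)^{rq}.
\end{equation}

Choose $c_1=c_1(k)$ so large that $60G\,\omega^{-1/4}<\eta^{c_2r}$. Then \eqref{eq:few} is smaller than \eqref{eq:many}. So some heavy walk of length $r$ has a label $T$ with $|T|\ge rq$. By \eqref{eq:boundary} and the bound $\Gamma\ge\nu^{-r}$, this $T$ satisfies \eqref{eq:heavy}. \qed

\section{Extensions}\label{sec:ext}

Theorem~\ref{thm:main} bounds the Rademacher complexity of the functions $U\mapsto\langle x^U\rangle_b$, $b\in\cB_L$. This link between refutation and generalization was used for SOS by Barak and Moitra \cite{BM16}. We combine it with the standard symmetrization and contraction inequalities \cite{LT91}.

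After enlarging $C$, we may apply Theorem~\ref{thm:main} at level $\lceil L/2\rceil$, at any arity from $2$ to $k$, and with $\eps$ replaced by any $\eps'\in[\eps^{O(1)},1/2]$. Condition \eqref{eq:cond} gives $m\ge\eps^{-C}n$, so we may also assume that $2^k\exp(-\eps'^2m/2)\le\exp(-n)$. Below, $U$ denotes a uniformly random $k$-tuple of distinct variables.

\subsection{Recovering a Planted Assignment}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
Put $\eps'=\eps^3/160$ and
\[
Z=\sup_{b\in\cB_L}\Big|\frac1m\sum_ay_a\langle x^{U_a}\rangle_b-\lambda\,\EE_U\big[x_*^U\langle x^U\rangle_b\big]\Big| .
\]
The pairs $(U_a,y_a)$ are i.i.d. Symmetrization gives $\EE Z\le2\,\EE[\LP_L(y')+\LP_L(-y')]\le4\eps'$, where $y'$ is uniform and independent of the hypergraph. By McDiarmid's inequality, $Z\le5\eps'$ with probability at least $1-\exp(-n)$. Assume this holds.

The point mass at $x_*$ is feasible. So an optimal $b$ satisfies $\EE_U[x_*^U\langle x^U\rangle_b]\ge1-2Z/\lambda\ge1-\kappa$, where $\kappa=\eps^2/16$.

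Let $i\ne j$, and let $Q$ be a $(k-1)$-set that avoids both. Signs $u,v$ satisfy $uv\ge u+v-1$. Apply this inside the region $Q\cup\{i,j\}$, with $u=(x\circ x_*)^{Q\cup\{i\}}$ and $v=(x\circ x_*)^{Q\cup\{j\}}$, and average over $i,j,Q$. Writing $\Sigma_{ij}=\langle x_ix_j\rangle_b$, we obtain $x_*^\top\Sigma x_*\ge(1-2\kappa)n^2$.

The entries of $\Sigma$ lie in $[-1,1]$, so $\|\Sigma-x_*x_*^\top\|_F^2\le4\kappa n^2$. A unit leading eigenvector therefore satisfies
\[
(1-2\kappa)n\le\widehat x^\top\Sigma\widehat x\le\langle\widehat x,x_*\rangle^2+2\sqrt\kappa\,n .
\]
Hence $\corr(\widehat x,x_*)^2\ge1-4\sqrt\kappa=1-\eps$.
\end{proof}

\subsection{Rounding Beliefs}

We transfer the pinning lemma for complete hypergraphs \cite{BRS11,YZ14,MR17} to sparse random ones.

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Put $L'=\lceil L/2\rceil$ and $\eps'=2^{-k}\eps/10$. For $b\in\cB_{L'}$ and $I\subseteq[k]$, let
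\[
\psi_{b,I}(U)=\langle x^{U_I}\rangle_b-\prod_{i\in U_I}\langle x_i\rangle_b ,
\]
where $U_I$ is the subtuple indexed by $I$. This vanishes for $|I|\le1$. Both terms are moments of beliefs in $\cB_{L'}$, the second coming from a product measure. Symmetrization, contraction and Theorem~\ref{thm:main} at arity $|I|$ give
\[
\EE\sup_{b\in\cB_{L'}}\Big(\frac1m\sum_a|\psi_{b,I}(U_a)|-\EE_U|\psi_{b,I}(U)|\Big)\le4\eps' .
\]
By McDiarmid's inequality, all these suprema are at most $5\eps'$ with probability at least $1-\exp(-n)$. Assume this holds.

Let $\Psi_b(U)$ be the total variation distance between $b_U$ and the product of its one-variable marginals. Then $|\psi_{b,I}|\le2\Psi_b$, and Fourier inversion gives $\Psi_b\le\frac12\sum_I|\psi_{b,I}|$. Therefore
\begin{equation}\label{eq:transfer}
\frac1m\sum_a\Psi_b(U_a)\le2^k\,\EE_U\Psi_b(U)+\frac\eps2\qquad\text{for all }b\in\cB_{L'} .
\end{equation}

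Now fix $b\in\cB_L$ and put $t=\lceil4^{k+1}k/\eps^2\rceil$. By \eqref{eq:cond}, $kt\le L/2$. Let $i_1,i_2,\dots$ be independent uniform elements of $[n]$. For $s<kt$, let
\[
h_s=\EE\,H(x_{i_{s+1}}\mid x_{i_1},\dots,x_{i_s}),
\]
where the entropy is computed from $b$. These numbers are nonincreasing and lie in $[0,1]$. So some $s\in\{0,k,\dots,(t-1)k\}$ has $h_s-h_{s+k-1}\le1/t$.

Put $J=\{i_1,\dots,i_s\}$ and condition on $x_J$. The expected relative entropy of the law of $(x_{i_{s+1}},\dots,x_{i_{s+k}})$ with respect to the product of its marginals is
\[
kh_s-(h_s+\dots+h_{s+k-1})\le k/t .
\]
The indices $i_{s+1},\dots,i_{s+k}$ are distinct with probability at least $1/2$, so conditioning on this event at most doubles the bound.

Let $b^w\in\cB_{L'}$ denote $b$ conditioned on $x_J=w$. By Pinsker's inequality, some choice of $J$ satisfies
\[
\EE_{w\sim b_J}\,\EE_U\Psi_{b^w}(U)\le\sqrt{k/t}\le2^{-k}\eps/2 .
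\]
Apply \eqref{eq:transfer} to each $b^w$ and average over $w$. Convexity of total variation distance gives the stated bound. The bound on $\LP_L(f)$ follows by taking $b$ optimal and sampling from $\mu^{b,J}$.
\end{proof}

\begin{remark}[Positive temperature]
Replace Kikuchi's entropy by the concave function $\widetilde{\mathcal S}(b)=\min_{|J|<L}\big[H(x_J)+\sum_iH(x_i\mid x_J)\big]$ of Risteski \cite{Ris16}. On the event of Theorem~\ref{thm:round}, for all $\beta\ge0$ and all payoffs in $[0,1]$,
\[
0\le\max_{b\in\cB_L}\Big[\beta\sum_a\langle f_a(x_{U_a})\rangle_b+\widetilde{\mathcal S}(b)\Big]-\log\sum_x\exp\Big(\beta\sum_af_a(x_{U_a})\Big)\le\eps\beta m .
\]
Both inequalities follow from the Gibbs variational principle. For the first, $\widetilde{\mathcal S}$ is at least the entropy of any true distribution with marginals $b$. For the second, $\mu^{b,J}$ has entropy at least $\widetilde{\mathcal S}(b)$.
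\end{remark}

\subsection{General Predicates}

The reduction to XOR follows Allen, O'Donnell and Witmer \cite{AOW15}.

\begin{proof}[Proof of Theorem~\ref{thm:csp}]
We may assume that $P$ is nonconstant. Since $\alpha>1$, we have $t_*>2$ and $t\ge2$.

For the upper bound, take $b\in\cB_L$. Let $\mu_b$ be the law of $c_a\circ x_{U_a}$ when $a$ is uniform and $x_{U_a}\sim b_{U_a}$. The value of $b$ is the mean of $P$ under $\mu_b$. The Fourier coefficient of $\mu_b$ at a nonempty set $I\subseteq[k]$ is
\[
\frac1m\sum_ac_a^I\,\langle x^{(U_a)_I}\rangle_b ,
\]
which is the value of $b$ on an $|I|$-XOR formula with uniform signs.

Since $t<t_*$, we have $\alpha>\gamma+(1-\gamma)(t/2+\delta)$ for some fixed $\delta>0$. Apply Theorem~\ref{thm:main}, with $\eps=1/\log n$, to these signs and to their negatives. With high probability, the coefficients with $2\le|I|\le t$ are $o(1)$ uniformly in $b$. For $|I|=1$, group the terms by variable. The expected supremum of the absolute value is then at most $\sqrt{n/m}=o(1)$. By compactness, every $\mu_b$ is within $o(1)$ of a distribution whose $t$-wise marginals are uniform. Hence $\LP_L\le v_t(P)+o(1)$ with high probability.

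For the lower bound, if $t=k$ then a uniformly random assignment has expected value $v_k(P)$. If $t<k$ then $t+1>t_*$, which is equivalent to $\gamma<1-2(\alpha-1)/(t-1)$. Theorem~\ref{thm:kmow} then gives $\SOS_{2L}\ge v_t(P)-o(1)$ with high probability. Since $\SOS_{2L}\le\LP_L$, both values converge to $v_t(P)$.
\end{proof}

\subsection{Dense Tensors}\label{sec:dense}

A polynomial dependence of $L$ on $1/\eps$ is necessary. The analogous fact for Max-Cut appears in \cite{OS19}.

\begin{proposition}
If the sets $U_a$ are distinct, then $\LP_L(y)\ge\binom Lk^{-1}$ for all signs $y$.
\end{proposition}

\begin{proof}
The beliefs $b_S(x)=2^{-|S|}\big(1+\binom Lk^{-1}\sum_{a:\,U_a\subseteq S}y_ax^{U_a}\big)$ are nonnegative and consistent, and they have this value.
\end{proof}

Take all $\binom nk$ clauses with random signs. This is the certification form of tensor PCA with Rademacher noise. For even $k$, a Kikuchi matrix of constant level certifies the bound $n^{-k/4+o(1)}$ \cite{WEM19}. The linear program needs $L\ge n^{1/4-o(1)}$ to do the same.

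\section{Conclusion}

On random CSPs at constant accuracy, the positive semidefinite constraint of SOS does not change the exponents in the tradeoff between level and density. Kikuchi's consistency conditions already attain them, and the threshold found by Kikuchi matrices is also the threshold at which consistent beliefs become nearly realizable on the clauses.

Three questions remain. First, our bound on the level exceeds the spectral one by a factor $n^{O(1/\log\log n)}$. Some loss occurs for Max-Cut \cite{CMM09}, but we do not know its true size for $k\ge3$. Second, it would be interesting to find the exact exponents when $\eps$ is polynomially small, which would connect our results to dense tensor PCA. Third, our positive-temperature statement uses a concave entropy, and we have not analyzed Kikuchi's original entropy in that regime.

\end{document}
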